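# The worst-case accuracy of cover-based bounds on probability of overfitting

Claude

*Autonomous unpublished manuscript*

The classical union bound on overfitting [1] ignores the similarity between classifiers. The combinatorial approach [2] accounts for it exactly, but only for special sets. Frey and Tolstikhin [3] joined the two methods: they cover an arbitrary set by model sets with exact formulas and add up the resulting probabilities. Their model sets are central slices of Hamming balls and heaps. They do not ask how much such a bound can lose, or whether other model sets would remove the loss.

This work answers both questions in the worst case, in the limit of long samples and then of small overfitting. Suppose that all classifiers make the same number of errors and that the true expected overfitting is $\varepsilon$. For equal train and test sizes, heaps guarantee a bound of order $\sqrt{\varepsilon\ln(1/\varepsilon)}$, like the plain union bound. Central slices guarantee order $\varepsilon^{2/3}$, and no model sets with descriptions of subexponential length give a better order. We find the optimal order for every split ratio, and the exact constant when the test fraction tends to zero. The constant comes from a new lower bound for selector processes.

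Let $\mathbb X$ consist of $L$ objects, and identify a classifier with the set $a\subset\mathbb X$ of its errors. Let $X$ be a uniformly random train sample of size $\ell$, and let $\bar X$ be the complementary test sample, of size $k\le\ell$. Put $p=k/L$, $q=1-p$ and $\kappa=p/q$. The test error rate minus the train error rate equals
$$\delta(a,X)=\frac{|a\cap\bar X|-p|a|}{qk}.$$
For a set of classifiers $A$ write
$$Q_x(A)=\mathsf P\big[\max_{a\in A}\delta(a,X)\ge x\big],\qquad \bar\delta(A)=\mathsf E\max_{a\in A}\delta(a,X).$$

Call $A$ *flat* if all its classifiers have the same number of errors. Then empirical risk minimisation maximises $\delta$, so $Q_x(A)$ is its probability of overfitting. The protective and prohibitive sets constructed in [3] are empty for a flat set. The bound of [3] thus becomes $Q_x(A)\le\sum_iQ_x(B_i)$, where the model sets $B_i$ cover $A$.

**Definition 1.** A *slice* is a nonempty set $S^m(c,u)=\{a:|a|=m,\ |a\setminus c|\le u\}$, where $c\subset\mathbb X$ and $u\ge0$ is an integer. It is *central* if $|c|=m$. A *heap* is a set $\{X_1\cup b:b\subset X_r,\ |b|=\rho\}$, where $X_1$ and $X_r$ are disjoint and $\rho\le|X_r|=r$.

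A slice is one layer of a Hamming ball whose centre may lie in another layer. The maximum of $|a\cap\bar X|$ over it is $\min(m,k,|c\cap\bar X|+u)$, so its probability of overfitting is still a hypergeometric tail or zero. Hoeffding's inequality for sampling without replacement [4] gives
$$Q_x(S^m(c,u))\le\exp\big(-2(qkx-d)_+^2/k\big),\qquad d=u+p(|c|-m).\tag1$$
We call $d$ the *shift* of the slice. Conversely, if $|a|=\lfloor L/2\rfloor$ and $0\le t<t'\le1/4$ are fixed, Stirling's formula gives
$$\mathsf P[t\le\delta(a,X)\le t']\ge\exp\big(-2qkt^2(1+O(t^2))-o(L)\big),\tag2$$
with an absolute constant in $O(t^2)$.

**Definition 2.** A *catalogue* $\mathcal B$ assigns to each $L$ a collection $\mathcal B_L$ of sets of classifiers, with $\ln|\mathcal B_L|\le e^{o(L)}$. The *certified level* $\operatorname{cert}_{\mathcal B}(A)$ is the infimum of those $x>0$ for which $A$ has a cover by sets $B_i\in\mathcal B_L$ with $\sum_iQ_x(B_i)\le1/2$. For rational $p\le1/2$ put
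$$\Phi_{\mathcal B}(\varepsilon,p)=\limsup_{L\to\infty,\ pL\in\mathbb N}\ \max\{\operatorname{cert}_{\mathcal B}(A):A\text{ is flat},\ \bar\delta(A)\le\varepsilon\}.$$

Slices form a catalogue $\mathcal S$, and heaps form a catalogue $\mathcal H$. For any fixed function $\omega(L)=e^{o(L)}$, the sets describable in $\omega(L)$ bits form a catalogue. So do the sets whose symmetry group has at most $\omega(L)$ orbits on subsets of $\mathbb X$. Indeed, $S_L$ has at most $L!^{\log_2L!}$ subgroups, and each group with so few orbits has at most $2^{\omega(L)}$ invariant sets. For $\ell=k$ it suffices to count orbits on train samples, because the middle layer has the most orbits [5]. In that case catalogues include the sets for which the orbit formula of [3] has subexponentially many terms.

Let $h(y)=(1+y)\ln(1+y)-y$, and let $h^{-1}$ be its inverse on $[0,\infty)$. Define $\phi=\phi(\varepsilon,p)$ by
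$$F(\phi)=\varepsilon,\qquad F(x)=\int_0^x\kappa\,h^{-1}(4t/\kappa)\,dt.\tag3$$
The function $F$ is convex, and $\phi/\kappa$ depends only on $\varepsilon/\kappa^2$. Since $h^{-1}(z)\sim\sqrt{2z}$ at zero and $h^{-1}(z)\sim z/\ln z$ at infinity,
$$\phi\sim\Big(\frac{9\varepsilon^2}{32\kappa}\Big)^{1/3}\ \text{ as }\frac{\varepsilon}{\kappa^2}\to0,\qquad \phi\sim\frac12\sqrt{\varepsilon\ln\frac{\varepsilon}{\kappa^2}}\ \text{ as }\frac{\varepsilon}{\kappa^2}\to\infty.\tag4$$
In particular, with constants depending only on $T$,
$$\varepsilon\asymp\sqrt p\,\phi^{3/2}=O(p\phi)\quad\text{whenever }\phi\le T\kappa.\tag5$$

**Theorem 1 (Worst-case accuracy of covers).** *For every $\eta>0$ there is $\eta_0>0$ such that the following hold for all rational $0<p\le1/2$ and all $\varepsilon>0$.*

*(a) If $\phi\le\eta_0$, then $\Phi_{\mathcal B}(\varepsilon,p)\ge(1-\eta)\phi$ for every catalogue $\mathcal B$.*

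*(b) If $\phi\le\eta_0$ and $p\le\eta_0$, then $\Phi_{\mathcal S}(\varepsilon,p)\le(1+\eta)\phi$.*

*There are also absolute constants $c_1,C_1>0$ with the following property.*

*(c) If $\phi\le c_1$, then $\Phi_{\mathcal S}(\varepsilon,p)\le C_1\phi$. If $\phi\le\kappa$, central slices alone give this bound.*

It is convenient to work with independent sampling. Let $Y$ contain each object independently with probability $p$, and let $\pi$ be its law. Define the *width*
$$W(A)=\mathsf E\max_{a\in A}\big(|a\cap Y|-p|a|\big).$$
We can couple $Y$ and $\bar X$ so that one contains the other, which gives $|W(A)-qk\bar\delta(A)|\le\sqrt k$. Thus $\bar\delta(A)\le\varepsilon$ implies $W(A)\le k\varepsilon$ for large $L$. The width does not increase when classifiers are deleted. By Jensen's inequality, it also does not increase when all classifiers are intersected with a fixed set. We use the bounded differences, Harris and Gibbs variational inequalities in their standard forms [6].

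We begin with the lower bound, which explains formula (3). The hard set is a random tree code modelled on Derrida's generalized random energy model [7].

**Proof of Theorem 1(a).** Let $\eta<1/4$, and put
$$x=(1-\eta)\phi,\quad J=\lceil1/\eta\rceil,\quad t_j=jx/J,\quad n=\lfloor kx/J\rfloor,\quad b=\lfloor1/(2px)\rfloor.$$
Fix a set $a_0$ of $\lfloor L/2\rfloor$ objects. In its complement choose $Jn$ disjoint cells of size $b$, arranged in $J$ groups of $n$ cells. A *word* picks one object from each cell. We identify it with the classifier that errs on $a_0$ and on the picked objects.

Put $y_j=h^{-1}(2(t_{j-1}+t_j)/\kappa)$. Take a tree of depth $J$ in which each node at depth $j-1$ has $\lceil e^{np\,h(y_j)}\rceil$ children. The number $N_j$ of nodes at depth $j$ satisfies, as $L\to\infty$,
$$\ln N_j=np\sum_{i\le j}h(y_i)+O(1)=2qkt_j^2+O(1).$$
Each node at depth $j\ge1$ independently picks a uniformly random object from every cell of group $j$. Let $A$ consist of the words read along the paths from the root to the leaves.

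*The set $A$ overfits little.* Fix any outcome of the choices. Let $a^i$ be the part of $a$ in group $i$, and put $\lambda_i=\ln(1+y_i)$. Bounding a maximum of exponentials by their sum gives
$$\mathsf E\max_{a\in A}\sum_{i\le j}\lambda_i|a^i\cap Y|\le\ln N_j+np\sum_{i\le j}y_i=np\sum_{i\le j}\lambda_i(1+y_i)+O(1).$$
Multiply by $1/\lambda_j-1/\lambda_{j+1}\ge0$, where $1/\lambda_{J+1}=0$, and sum over $j$. This gives $W(A)\le np\sum_jy_j+O(1)$. Hence, for large $L$,
$$\bar\delta(A)\le\frac xJ\sum_j\kappa y_j+o(1)\le F(x+x/J)+o(1)<\varepsilon.$$

*A model set with many leaves contains many other words.* For $B\in\mathcal B_L$ and a node $v$, consider all words that agree with the choices on the path to $v$. Let $\theta(v)$ be the fraction of them that lie in $B$, and let $\theta_j$ be the average of $\theta(v)$ at depth $j$.

Given the first $j$ levels, $N_{j+1}\theta_{j+1}$ is a sum of independent $[0,1]$-valued variables with total mean $N_{j+1}\theta_j$. Its exponential has mean at most $e^{2N_{j+1}\theta_j}$. Put $M=\ln(2J|\mathcal B_L|)\le e^{o(L)}$. By Markov's inequality and a union bound, some tree satisfies $\theta_{j+1}\le2\theta_j+M/N_{j+1}$ for all $B$ and all $j<J$. Fix such a tree.

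The fraction $f=f(B)=\theta_J$ of leaves lying in $B$ then satisfies $f\le2^J(\theta_j+M/N_{j+1})$ for all $j<J$. Suppose $f>0$, so that $f\ge1/N_J$. Take the least $j<J$ with $f\ge2^{J+1}M/N_{j+1}$, or $j=J$ if there is none. Then some node $v$ at depth $j$ satisfies
$$\theta(v)\ge2^{-J-1}/N_J,\qquad\text{and moreover}\qquad f\le2^{J+1}M/N_j.\tag6$$

*Such a model set overfits often.* Put $t=t_j-\eta x$ and $\mathcal E=\{t\le\delta(a_0,X)\le x\}$. If $t<0$, then $\mathsf P(\mathcal E)\to1$. If $t\ge0$, then $t_j^2-t^2\ge\eta^2x^2$, so (2) and (6) give $\mathsf P(\mathcal E)\ge f$ for small $\eta_0$ and large $L$.

Condition on any value of $|a_0\cap\bar X|$ allowed by $\mathcal E$. Then $\bar X\setminus a_0$ is a uniform subset of $\mathbb X\setminus a_0$ with density at least $p(1-2x)$. Let $n'=(J-j)n$ be the number of cells left free by $v$. By bounded differences, the following hold with probability $1-o(1)$.

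- The objects picked on the path to $v$ contribute at least $-O(kx^2)$ to $|a\cap\bar X|-p|a|$.
- At most $n'e^{-1/(4x)}+o(L)=O(kx^2)$ free cells contain no test object.

In each free cell pick a uniformly random test object, or a uniformly random object if there is none. By symmetry within the cells, this is a uniformly random completion of $v$. By bounded differences and (6), with probability $1-o(1)$ it can be moved into $B$ by changing at most
$$\sqrt{\tfrac12n'\ln(1/\theta(v))}+o(L)\le kx^{3/2}+o(L)$$
cells. The resulting $a\in B$ satisfies
$$qk\,\delta(a,X)\ge qkt+qn'-O(kx^{3/2})\ge qk(1-2\eta)x$$
for small $\eta_0$, since the implied constants are absolute.

Thus $Q_{(1-2\eta)x}(B)\ge(1-o(1))f(B)$, uniformly in $B$. Every cover of $A$ has $\sum_if(B_i)\ge1$. Hence $\operatorname{cert}_{\mathcal B}(A)\ge(1-3\eta)\phi$ for large $L$, and it remains to rename $\eta$. ∎

For the upper bounds we need some notation. For a function $f$ of $Y$ put $\partial_if(Y)=f(Y\cup\{i\})-f(Y\setminus\{i\})$. For a flat set $A$ put
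$$g(Y)=\max_{a\in A}|a\cap Y|,\qquad\Delta_a(Y)=g(Y)-|a\cap Y|,\qquad\Gamma(Y)=\{i:\partial_ig(Y)=1\}.$$
Then $\Delta_a\ge0$ and $\mathsf E\Delta_a=W(A)$ for $a\in A$. Every object of $Y\cap\Gamma(Y)$ belongs to every maximiser, so
$$|Y\cap\Gamma(Y)|\le g(Y).\tag7$$

For $p=1/2$ the next lemma is a form of Talagrand's Sudakov minoration for Bernoulli processes [8]. We prove it because we need the dependence on $p$. The proof adapts the Gaussian area identity of [9, 10] and the Wills functional bound of [11].

**Lemma 2.** *Let $A$ be flat, $W(A)\le W$, and $r\ge8W/p>0$. Then $A$ is covered by at most $2\exp(96W^2/(pr))$ Hamming balls of radius $r$ with centres in $A$.*

**Proof.** Let $m$ be the number of errors, and put $s=4W/r\le p/2$. For $0\le t\le s$, let $\pi_{a,t}$ select objects independently, with probability $p+t$ on $a$ and $p-t$ elsewhere. Differentiation gives
$$\frac d{dt}\mathsf E_{a,t}\Delta_a=-\mathsf E_{a,t}|a\,\triangle\,\Gamma(Y)|.$$
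So for $t$ uniform on $[0,s]$ we have $\mathsf E|a\,\triangle\,\Gamma(Y)|\le W/s=r/4$. The event $|a\,\triangle\,\Gamma(Y)|\le r/2$ therefore has probability at least $1/2$.

Take a maximal subset of $A$ with all distances greater than $r$, and let $N$ be its size. These events are disjoint for its members, so
$$N/2\le\max_{t\le s}\sum_Y\max_{a\in A}\pi_{a,t}(Y).$$

Fix $t$, and let primes refer to independent sampling with probability $p'=p-t$. Put $\psi(\lambda)=\ln(q'+p'e^\lambda)$. The last sum equals $e^{-m\psi(\lambda)}\mathsf E'e^{\lambda g}$, where $\lambda\ge0$ is determined by $\psi(\lambda)=\ln\frac{q+t}{q-t}\le8t$.

For any $\lambda\ge0$, the functions $|Y|-g$ and $f=e^{\lambda g}$ are increasing. Harris's inequality and (7) give
$$\operatorname{Cov}'(g,f)\le\operatorname{Cov}'(|Y|,f)=q'\,\mathsf E'\sum_{i\in Y}\partial_if\le q'(1-e^{-\lambda})\,\mathsf E'gf.$$
This says that $\frac d{d\lambda}\ln\mathsf E'f\le(\mathsf E'g/p')\frac{d\psi}{d\lambda}$. Integrating, the logarithm of our sum is at most $8tW'/p'$, where $W'=\mathsf E'g-p'm$.

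Finally, obtain a $p$-sample from a $p'$-sample by adding each missing object with probability $t/q'$. Keeping the old maximiser shows that $m-\mathsf Eg\le(q/q')(m-\mathsf E'g)$. Hence $W'\le Wq'/q\le3W/2$, and $8tW'/p'\le24sW/p=96W^2/(pr)$. ∎

Lemma 2 uses one radius and loses a constant factor. To recover the constant we use all scales together, and replace balls by *containers*: sets $C$ that may be much larger than $a$, for which only $|a\setminus C|$ is charged. Put
$$p_\lambda=\frac{pe^\lambda}{q+pe^\lambda},\qquad\beta_\lambda=\lambda p_\lambda-\ln(q+pe^\lambda).$$
Since $\beta_\lambda/\lambda^2$ is the derivative of $\lambda^{-1}\ln(q+pe^\lambda)$,
$$\int_0^\infty\beta_{\min(\lambda,\Lambda)}\,\frac{d\lambda}{\lambda^2}=p_\Lambda-p.\tag8$$

**Theorem 3 (Container minoration).** *Let $A$ be flat with $n$ errors, let $W=W(A)$, let $\nu$ be a probability measure on $A$, and let $K\ge2$ be an integer. Put*
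$$\Psi(\beta)=-\ln\max_{|C|\le Kn}\sum_a\nu(a)e^{-\beta|a\setminus C|}.$$
*Then for every $\Lambda>0$*
$$\int_0^\infty\Psi\big(\beta_{\min(\lambda,\Lambda)}\big)\frac{d\lambda}{\lambda^2}\le W+\frac{4\Lambda e^{3\Lambda}(W+pn)}{\ln K}.\tag9$$

The coefficient of the main term $W$ is one. The rate-distortion bounds of [10, 12, 13] and the selector theorem [14] hold up to constant factors, which is not enough for Theorem 1(b). Sharp constants of a related kind are known for planted weakly dense subgraphs [15]. Our proof borrows resampling from a posterior distribution from [16], and the use of many replicas from Subag [17].

**Proof.** Put $P_a(Y)=\pi(Y)e^{-\lambda\Delta_a(Y)}/Z_a(\lambda)$, where $Z_a$ is the normalising constant. Let $D(\lambda)$ be the $\nu$-average of the relative entropies
$$\mathrm{KL}(P_a\|\pi)=\lambda(\ln Z_a)'-\ln Z_a=\lambda^2\big(\lambda^{-1}\ln Z_a\big)'.$$
The function $D$ is nondecreasing, because $\ln Z_a$ is convex. Also $\lambda^{-1}\ln Z_a$ tends to $-W$ at zero and is never positive, so $\int_0^\infty D(\lambda)\lambda^{-2}d\lambda\le W$. This is Herbst's argument [6]. It therefore suffices to prove, for each $\lambda>0$,
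$$\Psi(\beta_\lambda)\le D(\lambda)+\frac{2\lambda^2e^{3\lambda}(W+pn)}{\ln K}.\tag{10}$$

Draw $a\sim\nu$ and then $Y\sim P_a$. The posterior law of $a$ is
$$\nu_Y(a)=\nu(a)Z_a^{-1}e^{\lambda|a\cap Y|}/\Sigma(Y),$$
where $\Sigma(Y)$ normalises it. The law of $Y$ is $\pi e^{-\lambda g}\Sigma$. Given $Y$, draw $a_1,\dots,a_K$ independently from $\nu_Y$. Put $U_j=a_1\cup\dots\cup a_j$ and $V_j=a_j\setminus U_{j-1}$.

*The set $Y$ has density nearly $p_\lambda$ on the sets $V_j$.* Let $\alpha_i=\nu_{Y\setminus\{i\}}\{a:i\in a\}$. Then $\Sigma(Y\cup\{i\})/\Sigma(Y\setminus\{i\})=1+\alpha_i(e^\lambda-1)$. Condition on $Y\setminus\{i\}$ and on $a_1,\dots,a_j$, and suppose $i\in V_j$. The conditional probability of $i\in Y$ is $p_{\lambda-z}$, where
$$z=\lambda\,\partial_ig+(j-1)\ln\big(1+\alpha_i(e^\lambda-1)\big).$$
Since $p_{\lambda-z}\ge p_\lambda(1-z)$, we get
$$\mathsf E|Y\cap V_j|\ge p_\lambda(\mathsf E|V_j|-e_j),\qquad e_j=\lambda\,\mathsf E\sum_{i\in V_j}\big(\partial_ig+je^\lambda\alpha_i\big).\tag{11}$$

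The sets $V_j$ are disjoint, and $\sum_i\alpha_i\le\sum_i\nu_Y\{a:i\in a\}=n$. Hence $\sum_je_j/j\le\lambda(\mathsf E|\Gamma(Y)|+e^\lambda n)$. Under $P_a$, the conditional probability of $i\in Y$ given the other objects lies between $pe^{-\lambda}$ and $pe^\lambda$, and the mean of $\Delta_a$ is at most $W$. So (7) gives $pe^{-\lambda}\mathsf E|\Gamma(Y)|\le\mathsf Eg\le W+pe^\lambda n$. Consequently
$$\lambda p_\lambda\sum_{j\le K}e_j/j\le2\lambda^2e^{3\lambda}(W+pn).\tag{12}$$

*The replicas give a good container.* Let $I$ denote mutual information, and let $D_0\ge0$ be the relative entropy of the law of $Y$ with respect to $\pi$. Then $D(\lambda)=I(a;Y)+D_0$. Apply the Gibbs inequality to the law of $Y$ given $a_1,\dots,a_J$, with test function $\lambda|Y\cap U_J|$. By (11),
$$I(Y;a_1,\dots,a_J)+D_0\ge\sum_{j\le J}\big(\beta_\lambda\mathsf E|V_j|-\lambda p_\lambda e_j\big).$$
By conditional independence and the chain rule,
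$$I(Y;a_1,\dots,a_J)=J\,I(a;Y)-\sum_{j\le J}I(a_j;a_1,\dots,a_{j-1}).$$
Now apply the Gibbs inequality to the law of $a_j$ given the earlier replicas, with reference measure $\nu$ and $C=U_{j-1}$. It gives
$$I(a_j;a_1,\dots,a_{j-1})+\beta_\lambda\mathsf E|V_j|\ge\Psi(\beta_\lambda).$$

The last three relations show that
$$\sum_{j\le J}\big(D(\lambda)-\Psi(\beta_\lambda)+\lambda p_\lambda e_j\big)\ge0\qquad(1\le J\le K).$$
By summation by parts, the sum up to $K$ stays nonnegative when its terms get the decreasing weights $1/j$. Together with (12), this proves (10). ∎

The error term in (9) is too large when $\phi/p\to\infty$. In that range a single scale suffices. Defining a container by a Gibbs measure, as we do next, is close in spirit to [18].

**Lemma 4.** *Let $A$ be flat with $n$ errors, $W(A)\le W$ and $pn\le4W$. Let $0<\eta<1/2$ and $\lambda\ge1$. For every probability measure $\nu$ on $A$ there is a set $C$ such that*
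$$|a\setminus C|+p|C|\le28\lambda W\big(1/p_{(1-\eta)\lambda}+\eta^{-2}\big)\tag{13}$$
*with $\nu$-probability at least $\frac12e^{-(1+5\eta)\lambda W}$.*

**Proof.** Let $Z$ be an independent sample with probability $\eta p$. Put $G(Y)=\mathsf E_Z\,g(Y\cup Z)$ and $C(Y)=\{i:\partial_iG(Y)>\eta\}$. By (7),
$$\eta^2p|C(Y)|\le\eta p\sum_i\partial_iG(Y)\le\mathsf E_Z\sum_{i\in Z}\partial_ig(Y\cup Z)\le G(Y).$$
Thinning $Y\cup Z$ to density $p$ shows that $\mathsf EG\le(1+\eta)\mathsf Eg$. Since $\mathsf Eg\le5W$, the nonnegative function $G-|a\cap Y|$ has mean at most $W_1=(1+5\eta)W$.

Let $P_a$ be proportional to $\pi e^{-\lambda(G-|a\cap Y|)}$. Jensen's inequality gives $P_a\le e^{\lambda W_1}\pi$. Therefore
$$\mathsf E_a|a\cap Y|\le\ln\mathsf E_ae^{|a\cap Y|}\le\lambda W_1+(e-1)pn,$$
and $\mathsf E_aG\le W_1+\mathsf E_a|a\cap Y|\le14\lambda W$.

The event $i\in a\setminus C(Y)$ depends only on $Y\setminus\{i\}$. On this event, $i\in Y$ has conditional $P_a$-probability at least $p_{(1-\eta)\lambda}$. Hence $\mathsf E_a|a\setminus C(Y)|\le14\lambda W/p_{(1-\eta)\lambda}$.

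By Markov's inequality, $C(Y)$ satisfies (13) with $P_a$-probability at least $1/2$, and so with $\pi$-probability at least $e^{-\lambda W_1}/2$. Average over $a\sim\nu$ and fix the best $Y$. ∎

We now assemble the cover.

**Proof of Theorem 1(b).** Let $A$ be flat with $m$ errors and $W(A)\le W=k\varepsilon$. Apply Lemma 2 with a radius $r$ chosen below. Assign each classifier to one centre $a_0$, and sort the classifiers by $n=|a\setminus a_0|\le r/2$. This splits $A$ into at most
$$2(L+1)\exp(96W^2/(pr))\tag{14}$$
parts. For each part, the *residual set* of all $a\setminus a_0$ is flat and has width at most $W$. A container $C$ for it with $u$ exceptions gives the slice $S^m(a_0\cup C,u)$, whose shift is at most $u+p|C|$.

We cover each part greedily. At every step, $\nu$ is the law of $a\setminus a_0$ for a uniformly chosen uncovered classifier. If step $i$ covers a fraction $f_i$ of the remaining classifiers, comparison with the harmonic series gives
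$$\sum_if_i\le1+\ln|A|\le L+1.\tag{15}$$
Let $\eta<1/4$. We first choose a large $T=T(\eta)$, and choose $\eta_0$ last.

*Case $\phi\ge Tp$.* Take $r=8W/p$, so that $pn\le4W$. Define $\lambda$ by $p_{(1-\eta)\lambda}=\phi/\eta$. For $\phi\le\eta^3$ this gives $(1-\eta)\lambda=\ln(\phi/p)+O(\ln(1/\eta))$. By (4), $\varepsilon\ln(\phi/p)\sim2\phi^2$ as $\phi/p\to\infty$. So for large $T$,
$$\lambda\ge1/\eta,\qquad\lambda W\le(2+O(\eta))k\phi^2.$$
The slices given by Lemma 4 then have shift $O(\eta k\phi)$. By (14) and (15), their number is at most
$$4(L+1)^2e^{12W+(1+5\eta)\lambda W}\le4(L+1)^2e^{(2+O(\eta))k\phi^2}.$$
By (1), they certify the level $(1+O(\eta))\phi/q$. All implied constants here are absolute.

*Case $\phi\le Tp$.* Here implied constants may depend on $T$. By (5), we can take $r=K_0k\phi$ with a constant $K_0=K_0(\eta)$ such that $r\ge8W/p$ and $96W^2/(pr)\le\eta^2k\phi^2$.

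Put $x=(1+\eta)\phi$. For $0\le t\le x$ define $\lambda(t)\ge0$ by $\beta_{\lambda(t)}=4t$, and put $\Lambda=\lambda(x)$. If $p_{\lambda(t)}=p(1+y)$, then $4t=p\,h(y)+q\,h(-\kappa y)$. Thus $y=O(\sqrt{\phi/p})=O(1)$ and $4t=(1+O(p))\,p\,h(y)$. Since $h^{-1}$ is concave,
$$p_{\lambda(t)}-p\ge(1-O(p))\,\kappa h^{-1}(4t/\kappa),\qquad\Lambda=O(\sqrt{\phi/p})=O(1).$$
By (5), the error term in (9) is $O(K_0k\varepsilon/\ln K)$. Fix $K=K(\eta)$ so that the right side of (9) is at most $(1+\eta/4)k\varepsilon$.

We compare $\Psi$ with
$$\Psi_*(\beta)=k\int_0^x\min(\beta,4t)\,dt.$$
By (8) and the convexity of $F$, for small $p$,
$$\int_0^\infty\Psi_*\big(\beta_{\min(\lambda,\Lambda)}\big)\frac{d\lambda}{\lambda^2}=k\int_0^x(p_{\lambda(t)}-p)\,dt\ge(1-O(p))\,kF(x)\ge(1+\eta/2)k\varepsilon.$$
The function $\Psi_*/k$ does not depend on $L$. So there is $\lambda_0\in(0,\Lambda)$, independent of $L$, such that the integral over $[\lambda_0,\infty)$ exceeds $(1+\eta/4)k\varepsilon$. As $\Psi\ge0$, Theorem 3 yields some $\beta\ge\beta_{\lambda_0}$ with $\Psi(\beta)\le\Psi_*(\beta)$. Hence there are a set $C$ with $|C|\le Kn$ and an integer $u$ such that
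$$\nu\{|a\setminus C|=u\}\ge e^{\beta u-\Psi_*(\beta)}/(L+1).$$

Put $R(u)=2(kx-u)_+^2/k$. The definition of $\Psi_*$ gives $\Psi_*(\beta)\le\beta u+R(u)$. So the slice covers a fraction $f\ge e^{-R(u)}/(L+1)$ of the remaining classifiers. Also $\Psi_*(\beta)\le\beta kx$, and a probability is at most one, so $u\le(1+\eta)kx$ for large $L$.

For small $p$ we have $p|C|\le pKK_0k\phi\le\eta kx$. At the level $x'=(1+3\eta)x/q$, the shift $d$ therefore satisfies $qkx'-d\ge(kx-u)_++\eta kx$. By (1), the slice has
$$Q_{x'}\le e^{-R(u)-2\eta^2kx^2}\le(L+1)\,f\,e^{-2\eta^2kx^2}.$$
By (14) and (15), the sum over the whole cover is at most $2(L+1)^3e^{-\eta^2kx^2}$, which tends to zero.

In both cases, for $p\le\eta$ the certified level is at most $(1+C_2\eta)\phi$ with an absolute constant $C_2$. It remains to rename $\eta$. ∎

**Proof of Theorem 1(c).** Suppose $\phi\le\kappa$. By (5), Lemma 2 applies with $W=k\varepsilon$ and $r=C_3k\phi$ for an absolute constant $C_3$. It covers $A$ by $2e^{O(k\phi^2)}$ central slices of shift at most $r/2$. By (1), they certify a level $O(\phi)$.

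Now let $c_1$ be the value of $\eta_0$ for $\eta=1$, and let $\phi\le c_1$. If $p\le c_1$, apply part (b). Otherwise $\phi<p\le\kappa$, and the previous paragraph applies. ∎

For $\ell=k$, Theorem 1 shows that the central slices of [3] attain the optimal order $\varepsilon^{2/3}$. The other model sets of [3] do not.

**Theorem 5.** *As $\varepsilon\to0$, $\Phi_{\mathcal H}(\varepsilon,1/2)\asymp\sqrt{\varepsilon\ln(1/\varepsilon)}$. Covers by single classifiers give the same order.*

**Proof.** Single classifiers are heaps. So it suffices to prove the upper bound for single classifiers and the lower bound for heaps.

If $A$ shatters $v$ objects, restriction to them gives $W(A)\ge v/4$. Thus $v\le2\varepsilon L$ for large $L$. The Sauer–Shelah bound $|A|\le\sum_{i\le v}\binom Li$ for the largest such $v$ gives $\ln|A|=O(L\varepsilon\ln(1/\varepsilon))$. Now use (1) with $d=0$.

For the lower bound put $x=\frac14\sqrt{\varepsilon\ln(1/\varepsilon)}$ and $u=\lfloor\varepsilon k/2\rfloor$. Fix $a_0$ with $|a_0|=k$, and let $A=\{a:|a|=k,\ |a\setminus a_0|=u\}$. Then $\bar\delta(A)\le2u/k\le\varepsilon$.

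Let $B$ be a heap that meets $A$ and has $Q_x(B)\le1/2$. The maximum of $|a\cap\bar X|$ over $B$ is $|X_1\cap\bar X|+\min(\rho,|X_r\cap\bar X|)$. So its maximal deviation is $\min(\rho,r-\rho)/k+o(1)$ with probability $1-o(1)$, and therefore $\min(\rho,r-\rho)\le2kx$.

- If $\rho\le2kx$, then for all $a\in A\cap B$ the set $a_0\setminus a$ lies in $a_0\setminus X_1$, which has at most $u+\rho\le3kx$ objects.
- If $r-\rho\le2kx$, then $a\setminus a_0$ lies in $(X_1\cup X_r)\setminus a_0$, which also has at most $3kx$ objects.

In either case $B$ contains at most a fraction $(3x)^u$ of $A$. By (2), $Q_x(B)\ge e^{-2kx^2}$. A cover by such heaps therefore has sum at least $(3x)^{-u}e^{-2kx^2}$, which exceeds one for small $\varepsilon$ and large $L$. ∎

Let us summarise the comparison. For equal train and test sizes, heaps improve the worst case of the union bound by at most a constant factor, while central slices improve its exponent from $1/2$ to $2/3$. The upper bound with exponent $2/3$ follows quickly from the known Sudakov minoration. The new statements are the matching lower bound for all catalogues, the dependence on the split ratio, and the exact asymptotics (3) for small test fractions, together with Theorem 3 on which they rest.

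We have not determined the constant for a fixed $p$, such as $p=1/2$. The results concern the limit $L\to\infty$ with $\varepsilon$ fixed, where the hard sets are exponentially large. They do not describe classes of fixed VC dimension, or the gain from protective and prohibitive sets when the numbers of errors differ.

**References**

[1] Vapnik V. N., Chervonenkis A. Y. (1971) On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2), 264–280.

[2] Vorontsov K. V. (2010) Exact combinatorial bounds on the probability of overfitting for empirical risk minimization. *Pattern Recognition and Image Analysis*, 20(3), 269–285.

[3] Frey A., Tolstikhin I. (2013) Cover-based combinatorial bounds on probability of overfitting. Manuscript of 4 September 2013.

[4] Hoeffding W. (1963) Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

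[5] Livingstone D., Wagner A. (1965) Transitivity of finite permutation groups on unordered sets. *Mathematische Zeitschrift*, 90, 393–403.

[6] Boucheron S., Lugosi G., Massart P. (2013) *Concentration Inequalities*. Oxford University Press.

[7] Derrida B. (1985) A generalization of the random energy model which includes correlations between energies. *Journal de Physique Lettres*, 46, 401–407.

[8] Talagrand M. (2021) *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer.

[9] Pathak R., Zhivotovskiy N. (2026) Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714.

[10] Zadik I. (2026) A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321.

[11] Vitale R. A. (1996) The Wills functional and Gaussian processes. *Annals of Probability*, 24, 2172–2178.

[12] Liu J. (2025) Simple and sharp generalization bounds via lifting. arXiv:2508.18682.

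[13] Liu J., Zadik I. (2026) A Bayesian proof of the Bernoulli theorem. arXiv:2608.11031.

[14] Park J., Pham H. T. (2024) On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. *Annals of Mathematics*, 199, 1293–1321.

[15] Lee D. Z., Pernice F., Rajaraman A., Zadik I. (2025) The fundamental limits of recovering planted subgraphs. arXiv:2503.15723.

[16] Mossel E., Niles-Weed J., Sun N., Zadik I. (2022) A second moment proof of the spread lemma. arXiv:2209.11347.

[17] Subag E. (2018) Free energy landscapes in spherical spin glasses. arXiv:1804.10576.

[18] Campos M., Samotij W. (2024) Towards an optimal hypergraph container lemma. arXiv:2408.06617.

**Abstract**

We study the worst-case loss of cover-based bounds for sets of classifiers with equal numbers of errors and expected overfitting at most $\varepsilon$. The sample length tends to infinity first, and the certified level is then assumed small. For every split ratio we find the best order attainable by model sets with descriptions of subexponential length, and show that slices of Hamming balls attain it. For equal train and test sizes this order is $\varepsilon^{2/3}$, while heaps give only $\sqrt{\varepsilon\ln(1/\varepsilon)}$. When the test fraction also tends to zero, we obtain the exact asymptotics from a container lower bound for selector processes.
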